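# Testing Linear Hypotheses about Correlation Matrices in MANOVA Designs up to the Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattler and Pauly derived weighted $\chi^2$ limits and bootstrap tests for linear hypotheses about the correlation matrices of $a$ groups in dimension $d$, with $a$ and $d$ fixed. We obtain such results in the range $K\log(adn)\le c_0n$, where $n$ is the smallest group size, $K$ bounds the marginal kurtosis and $c_0$ is an absolute constant. No moments of order above four are required, and the design may be arbitrarily unbalanced. The main tool is a debiased correlation estimator whose linearization error obeys a dimension-free matrix inequality. Under a Lindeberg and a non-degeneracy condition, the resulting test has asymptotically exact level and the power of its Gaussian oracle. The range is optimal up to an absolute constant: if $K\log(ad)\ge c_1n$, no test has these properties, even for the equality of two correlation matrices.

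## 1 Motivation and Introduction

Many questions about dependence in several groups are linear hypotheses about Pearson correlations. Sattler and Pauly (2022) treat all of them in one framework. Building on Nel (1985) and Browne and Shapiro (1986), they linearize the empirical correlations under finite fourth moments (their Theorem 3.1). From this they deduce a weighted $\chi^2$ limit for quadratic forms (Theorem 3.2) and justify a bootstrap (Theorem 4.1). The dimension $d$, the number of groups $a$ and the hypothesis are fixed, and the group sizes are proportional.

In growing dimension, empirical correlations cannot be linearized in this way. For a normal pair their bias is $-\rho(1-\rho^2)/(2n)+O(n^{-2})$ (Hotelling, 1953). An average over $d/2$ independent pairs has the same bias, but a standard error of order $(nd)^{-1/2}$. So the bias matters as soon as $d$ is of order $n$.

The high-dimensional literature deals with particular hypotheses. Zheng et al. (2019) test for a given correlation matrix and for homogeneity. Chen et al. (2024) and Zou et al. (2024) test for a given matrix and for linear structures. These papers use random matrix asymptotics, with $d$ comparable to $n$. The two-sample maximum test of Cai and Zhang (2016) allows $\log d$ to be a fractional power of $n$ under strong tail conditions, and aims at sparse alternatives. Larger dimensions or heavier tails can be handled under a null hypothesis of independent components, where the bias vanishes (Jiang et al., 2025; Chen et al., 2026; Heiny et al., 2026). For means and covariances, unbiased estimators remove the difficulty altogether (Chen and Qin, 2010; Li and Chen, 2012; Wang and Xu, 2022).

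We determine how far the general theory extends for correlations. The boundary is $\log(ad)\asymp n/K$. To our knowledge, neither a test reaching this boundary nor the impossibility beyond it was known.

Several ingredients come from earlier work. We remove the bias by estimating a Taylor polynomial around a pilot value with U-statistics; see Jiao and Han (2020), Zhou et al. (2021), Koltchinskii and Li (2023) and, closest to our construction, Chang and Kuchibhotla (2026). The last paper treats real-valued functionals with effective dimension $o(n)$, whereas we must control the joint covariance of exponentially many remainders. Our pilot is a median of means (Nemirovsky and Yudin, 1983). Half-sampling and Lindeberg replacement were used for quadratic mean tests by Wu et al. (2018) and Wang and Xu (2022), respectively. The lower bound uses priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011).

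Section 2 gives the model and the hypotheses. Section 3 contains the linearization and the limit distributions, Section 4 the resampling test, and Section 5 the lower bound. The proofs are in the appendix.

## 2 Statistical Model and Hypotheses

We observe independent vectors $X_{ik}\in\mathbb R^d$, $i=1,\dots,a$, $k=1,\dots,n_i$, with $d\ge2$. They are identically distributed within each group, with unknown means and unknown positive variances. Limits are taken as $n=\min_in_i\to\infty$. The distributions, the hypothesis, $a$ and $d$ may all depend on $n$.

Let $Z_{ik}$ be $X_{ik}$ with each component standardized, and let $K$ satisfy $\mathbb EZ_{i1j}^4\le K$ for all $i,j$. The vector $r_i=(r_{ijl})_{j<l}$ contains the $p=d(d-1)/2$ upper entries of the correlation matrix $R_i$, and $r=(r_1^\top,\dots,r_a^\top)^\top$. We test
$$\mathcal H_0:\ Cr=\zeta,\qquad C=(C_1,\dots,C_a),$$
where each $C_i$ has $p$ columns. With $P_a=I_a-\mathbf 1\mathbf 1^\top/a$, the examples of Sattler and Pauly are:

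- **(a) Homogeneity** $R_1=\dots=R_a$, with $C=P_a\otimes I_p$.
- **(b), (c) A diagonal or a given correlation matrix**, with $a=1$ and $C=I_p$.
- **(d) Equal correlations**, with $a=1$ and $C=P_p$.

The influence function of the correlations and its covariance matrix are
$$\psi_{ik}=\Big(Z_{ikj}Z_{ikl}-\tfrac12r_{ijl}(Z_{ikj}^2+Z_{ikl}^2)\Big)_{j<l},\qquad \Upsilon_i=\operatorname{Cov}(\psi_{i1}).$$
This is the matrix $\Upsilon_i$ of Sattler and Pauly. With $\|\cdot\|_F$ the Frobenius norm, put
$$\delta=Cr-\zeta,\qquad \Omega_i=n_i^{-1}C_i\Upsilon_iC_i^\top,\qquad\Omega=\sum_i\Omega_i,\qquad\sigma=\|\Omega\|_F .$$
We assume $\sigma>0$.

The nonlinear terms are measured by a second matrix. Write $Z=Z_{i1}$ and let $Z'$ be an independent copy. Let $\Gamma_i$ be the sum of the covariance matrices of the six centred vectors in $\mathbb R^p$ with entries
$$Z_jZ_l-r_{ijl},\quad r_{ijl}(Z_j^2-1),\quad r_{ijl}(Z_l^2-1),\quad Z_jZ_l',\quad r_{ijl}Z_jZ_j',\quad r_{ijl}Z_lZ_l'.\tag{1}$$
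Let $\mathcal S$ be the set of positive semidefinite $p\times p$ matrices with diagonal entries at most one. Denote the entrywise product by $\circ$ and the Loewner order by $\preceq$. Put
$$\tau=\sup_{S_1,\dots,S_a\in\mathcal S}\Big\|\sum_in_i^{-1}C_i(\Gamma_i\circ S_i)C_i^\top\Big\|_F .$$
Our assumptions are the following.

- **(B1)** $K\log(adn)\le c_0n$, for an absolute constant $c_0>0$ fixed in Appendix A.2.
- **(B2)** $K\tau=o(n\sigma)$.
- **(B3)** For every $\epsilon>0$, $\ \max_i\sup_V\mathbb E[V^2\mathbf 1\{V^2>\epsilon n_i\}]\to0$, where $V$ ranges over all variables $u^\top C_i\psi_{i1}$ of variance one.

Assumption (B2) excludes a nearly degenerate linear term, and (B3) is Lindeberg's condition for its one-dimensional projections. We verify both in the following model, which includes independent component models and scale mixtures of normal laws.

- **(M)** $Z_{i1}=\xi_iA_i\eta_i$. The matrix $A_i$ is deterministic, and $\eta_i$ has independent standardized components $\eta_{ih}$. The scalar $\xi_i$ is independent of $\eta_i$, with $\mathbb E\xi_i^2=1$. The variables $\xi_i^4$ and $\eta_{ih}^4$ are uniformly integrable over $n,i,h$, and $\mathbb E\eta_{ih}^4\ge1+\gamma$ for a fixed $\gamma\in(0,1)$.

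**Proposition 2.1.** *In each of the following cases, $K$ can be taken constant and (B2) and (B3) hold.*

*(i) The distributions, $a$, $d$ and $C$ are fixed, fourth moments are finite, and $\max_in_i=O(n)$.*

*(ii) Model (M) holds with $\xi_i=1$, and the largest condition number of $R_1,\dots,R_a$ is $o(\sqrt n)$. The matrix $C$ is arbitrary.*

*(iii) Model (M) holds, $\max_{i,\,j<l}|r_{ijl}|\le1-\gamma$, and $C=H\otimes I_p$, where the nonzero columns $h_i$ of $H$ satisfy*
$$\varkappa:=\max_i\sum_{i'}\frac{(h_i^\top h_{i'})^2}{\|h_i\|^2\|h_{i'}\|^2}=o(n^2).$$

*(iv) Model (M) holds, $a=1$, $C=P_p$, $3\le d=o(n^2)$, and all correlations equal some $\rho\in[0,1-\gamma]$.*

Case (i) is the setting of Sattler and Pauly. Case (iii) puts no condition on the eigenvalues of the $R_i$, so strong factors and singular matrices are allowed. Since $\varkappa\le2$ for $H=P_a$ and $H=I_a$, it covers (a), (b) and (c) for all $a$, $d$ and group sizes. In (ii) and (iii), only (B1) restricts the dimension.

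## 3 Asymptotics regarding the debiased vectorized correlation

Consider one group and omit its index. Let $I_0$ and $I$ be disjoint sets of $m$ observations each, and let $q\ge1$ be an integer with $4q+2\le m$.

Divide $I_0$ into $2q+1$ cells of size $\lfloor m/(2q+1)\rfloor$, discarding the rest. The pilot $\hat v_j$ is the median over the cells of the unbiased sample variances of component $j$. Let
$$\phi_q(y)=\sum_{s=0}^q\binom{2s}{s}4^{-s}(1-y)^s$$
be the Taylor polynomial of $y^{-1/2}$ at one. The correlation $r_{jl}$ is a function of the mean $\theta\in\mathbb R^5$ of $t_k=(X_{kj}X_{kl},X_{kj}^2,X_{kl}^2,X_{kj},X_{kl})$. We approximate this function by the polynomial
$$\theta\ \mapsto\ \frac{\theta_1-\theta_4\theta_5}{\sqrt{\hat v_j\hat v_l}}\ \phi_q\Big(\frac{\theta_2-\theta_4^2}{\hat v_j}\Big)\,\phi_q\Big(\frac{\theta_3-\theta_5^2}{\hat v_l}\Big).\tag{2}$$

The estimator $\tilde r_{jl}(I_0,I)$ is the U-statistic of (2). That is, each monomial $\theta_{h_1}\cdots\theta_{h_s}$ is replaced by the average of $t_{k_1h_1}\cdots t_{k_sh_s}$ over distinct $k_1,\dots,k_s\in I$. If a pilot vanishes, the estimator is set to zero. The averages are known multiples of the coefficients of the five-variable polynomial $z\mapsto\prod_{k\in I}(1+z^\top t_k)$, so they can be computed in polynomial time.

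The first result is a finite-sample linearization. It assumes only the marginal kurtosis bound.

**Theorem 3.1.** *There is an absolute constant $c_*$ with the following property. Let $m\ge c_*Kq$ and $4^q\ge m$. Then there is an event $\mathcal E$, determined by the observations in $I_0$, with $\mathbb P(\mathcal E^c)\le d4^{-q}$, on which*
$$\tilde r(I_0,I)-r=\frac1m\sum_{k\in I}\psi_k+b+\Delta .$$
*Conditionally on the observations in $I_0$, the vector $b$ is constant, $\Delta$ is centred, and*
$$|b_{jl}|\le3\cdot2^{-q}|r_{jl}|,\qquad\operatorname{Cov}(\Delta)\preceq\frac{c_*K}{m^2}\,\Gamma\circ S\quad\text{for some }S\in\mathcal S.$$

Because the last bound is in the Loewner order, any hypothesis matrix can be applied to it without losing a factor that depends on $d$.

To recover the efficiency lost by splitting, we average over splits. Put
$$m_i=\lfloor n_i/3\rfloor,\qquad q_i=\lceil2\log_2(adn_i)\rceil .$$
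For $s=1,\dots,n$, permute each group uniformly at random, independently of the data and of all other permutations. Let $I_0,I_1,I_2$ be the first three stretches of length $m_i$. Stack the estimators $\tilde r(I_0,I_t)$ of all groups into $\tilde r^{s,t}$, $t=1,2$, and define
$$\tilde r=\frac1n\sum_{s=1}^n\tilde r^{s,1},\qquad T=\frac1n\sum_{s=1}^n\big\langle C\tilde r^{s,1}-\zeta,\ C\tilde r^{s,2}-\zeta\big\rangle .$$
Neither definition uses $K$. The Gaussian counterpart of $T$ is
$$Q_\delta=\|\delta+G\|^2-\operatorname{tr}\Omega,\qquad G\sim\mathcal N(0,\Omega).$$

**Theorem 3.2.** *Assume (B1)–(B3).*

*(a) If $C$ has one row, then $C(\tilde r-r)/\sqrt\Omega\to\mathcal N(0,1)$ in distribution.*

*(b) For any number of rows, if $\|\delta\|^2=O(\sigma)$, then*
$$\sup_x|\mathbb P(T\le x)-\mathbb P(Q_\delta\le x)|\to0 .$$
*Under $\mathcal H_0$ the approximating law is that of $\sum_\ell\lambda_\ell(B_\ell-1)$, where the $\lambda_\ell$ are the eigenvalues of $\Omega$ and the $B_\ell$ are independent $\chi_1^2$ variables.*

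**Remark 3.3.** In the setting of Sattler and Pauly this is, up to centring and scaling, the limit law of their ANOVA-type statistic. A deterministic weight matrix $E\succeq0$ is included by passing to $E^{1/2}C$ and $E^{1/2}\zeta$.

## 4 Resampling Procedure

Two halves of the same group have the same correlations, whether or not $\mathcal H_0$ holds. This provides critical values without estimating $\Omega$.

Independently for each group $i$, draw uniformly two disjoint subsamples of size $n_i'=\lfloor n_i/2\rfloor$. Regard the result as a design with $2a$ groups. Give the two halves of group $i$ the hypothesis blocks
$$+\sqrt{n_i'/(2n_i)}\;C_i\qquad\text{and}\qquad-\sqrt{n_i'/(2n_i)}\;C_i,$$
and take zero as the right-hand side. Let $T^\dagger$ be the statistic of Section 3 for this design, computed with new permutations.

**Theorem 4.1.** *Under (B1)–(B3), and for every sequence $\delta$,*
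$$\sup_x\big|\mathbb P(T^\dagger\le x\mid\text{data})-\mathbb P(Q_0\le x)\big|\to0\quad\text{in probability}.$$

Fix $\alpha\in(0,1)$. Let $c^\dagger$ be the conditional $(1-\alpha)$-quantile of $T^\dagger$, and let $z$ be the $(1-\alpha)$-quantile of $Q_0$. Our test is $\varphi=\mathbf 1\{T>c^\dagger\}$.

**Corollary 4.2.** *Under (B1)–(B3), and for every sequence $\delta$,*
$$\mathbb E\varphi-\mathbb P(Q_\delta>z)\to0 .$$
*In particular, $\mathbb E\varphi\to\alpha$ under $\mathcal H_0$, and $\mathbb E\varphi\to1$ if $\|\delta\|^2/\sigma\to\infty$.*

Thus $\varphi$ has the asymptotic power of the oracle that observes $\delta+G$, knows $\Omega$ and rejects for large $\|\delta+G\|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $c^\dagger$ may be computed from any diverging number of Monte-Carlo replicates.

## 5 Optimality of the dimension range

Apart from the value of its constant, (B1) cannot be relaxed by any procedure.

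**Theorem 5.1.** *There is an absolute constant $c_1$ with the following property. Fix $K\ge12$, let $n_1=\dots=n_a=n$, and suppose $K\log(ad)\ge c_1n$. Consider either*

*(a) arbitrary $a$ and $d$, and the hypothesis $\sum_{i\le a}\sum_{j\le d/2}r_{i,2j-1,2j}=\zeta$ for a suitable sequence $\zeta$; or*

*(b) $a=2$ and the hypothesis $R_1=R_2$, with $C=(I_p,-I_p)$.*

*For every sequence of possibly randomized tests $\varphi_n$ there are null distributions $\mathbb P_n$ and alternatives $\mathbb P_n'$ such that*

- *both sequences have marginal kurtosis at most $K$ and satisfy (B2) and (B3);*
- *$\|\delta\|^2/\sigma\to\infty$ under $\mathbb P_n'$;*
- *$\mathbb E_n'\varphi_n\le\mathbb E_n\varphi_n+o(1)$.*

The distributions in (a) fall under Proposition 2.1(ii) and have all variances in $[1,4]$. Those in (b) fall under Proposition 2.1(iii). So the conclusion of Corollary 4.2 fails for every test, within the same models in which it holds under (B1).

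## 6 Conclusion & Outlook

The weighted $\chi^2$ theory for linear hypotheses about correlation matrices extends to exponentially many variables and groups, and it ends at $\log(ad)\asymp n/K$.

Some questions remain. The constants $c_0$ and $c_1$ from our proofs are far apart, and we make no claim about small samples. For hypothesis (d) with a non-vanishing common correlation, we have verified (B2) only for $d=o(n^2)$. Estimated weight matrices, as in the Wald-type statistic, are not covered.

## Appendix: Proofs

The letters $c,c'$ denote positive constants that may change from line to line. We use Schur's theorem that entrywise products of positive semidefinite matrices are positive semidefinite. We also use that $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F$.

### A.1 Proof of Theorem 3.1

*The pilot.* Put $u_j=\hat v_j/\operatorname{Var}(X_{1j})$ and $\mathcal E=\{\max_j|u_j-1|\le1/8\}$. The sample variance of $g\ge2$ standardized observations has variance at most
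$$\frac{K-1}g+\frac2{g(g-1)}\le\frac{2K}g .$$
For large $c_*$, each cell has at least $2048K$ elements. By Chebyshev's inequality, a cell has relative error above $1/8$ with probability at most $1/16$. The median fails only if $q+1$ cells fail. This has probability at most $2^{2q+1}16^{-q-1}\le4^{-q}$, so $\mathbb P(\mathcal E^c)\le d4^{-q}$. From now on we condition on a pilot sample in $\mathcal E$.

*Centring.* Write $e=(j,l)$. The U-statistic of a product of $s\le m$ affine functions is obtained by evaluating the factors at distinct observations and averaging. Forming U-statistics therefore commutes with affine substitutions. Now $t_k$ is an affine function of the centred vector
$$(Z_{kj}Z_{kl}-r_e,\ Z_{kj}^2-1,\ Z_{kl}^2-1,\ Z_{kj},\ Z_{kl}).$$
Substituting in (2) shows that $\tilde r_e$ is the U-statistic, based on these vectors, of $(r_e+x_1-x_4x_5)F_e(x)$, where
$$F_e(x)=f_j(x_2-x_4^2)\,f_l(x_3-x_5^2),\qquad f_j(y)=u_j^{-1/2}\phi_q\big((1+y)/u_j\big).$$

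*Coefficients.* For complex $|y|\le5/16$ we have $|1-(1+y)/u_j|\le1/2$. Hence
$$|f_j(y)|\le\sqrt{16/7},\qquad|f_j(y)-(1+y)^{-1/2}|\le\sqrt{8/7}\;2^{-q}.$$
On the polydisc $\max_h|x_h|\le1/4$ this gives $|F_e|\le3$ and $|F_e-F|\le3\cdot2^{-q}$, where
$$F(x)=(1+x_2-x_4^2)^{-1/2}(1+x_3-x_5^2)^{-1/2}=1-\tfrac12(x_2+x_3)+\cdots .$$
By Cauchy's estimate, each coefficient of degree $s$ in $F_e$ is at most $3\cdot4^s$ in modulus. It differs from the corresponding coefficient of $F$ by at most $3\cdot4^s2^{-q}$.

The polynomial $r_e+x_1-\frac12r_e(x_2+x_3)$ has U-statistic $r_e+m^{-1}\sum_{k\in I}\psi_{ke}$. Subtracting it leaves
$$r_e\{F_e(0)-1\}+r_e\big\{F_e-F_e(0)+\tfrac12(x_2+x_3)\big\}+x_1(F_e-1)-x_4x_5F_e.\tag{3}$$
The first summand is $b_e$, and it satisfies the stated bound. Let $\Delta_e$ be the U-statistic of the rest.

Every nonconstant monomial of $F_e$ is divisible by one of $x_2,x_3,x_4^2,x_5^2$. Choose such a divisor by a rule not depending on $e$. The rest of (3) then becomes a sum of terms $g_e\,\ell_e(x)\,M(x)$, where $g_e$ is a coefficient, $M$ is a monomial in $x_2,\dots,x_5$, and
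$$\ell_e\in\{x_1,\ r_ex_2,\ r_ex_3,\ x_4x_5,\ r_ex_4^2,\ r_ex_5^2\}.$$
These six factors correspond to the six vectors in (1). There are three terms of degree one, and they have $|g_e|\le12\cdot2^{-q}$. For $2\le s\le4q+2$ there are at most $6\cdot4^{s-1}$ terms of degree $s$, and they have $|g_e|\le3\cdot4^s$.

*One term.* Fix a term of degree $s$, and let $D\in\mathbb R^p$ collect its U-statistics over $e$. The kernel of $D$ is the entrywise product of $g=(g_e)_e$, one vector from (1), and at most $s-1$ further centred vectors. The random factors are independent, and the further vectors have entries of variance at most $K$. So the covariance of the kernel is $\preceq\Gamma\circ A\circ gg^\top$, where $A\succeq0$ has diagonal entries at most $K^{s-1}$.

The kernel has mean zero in each argument. Kernels based on different sets of observations are therefore uncorrelated. By Jensen's inequality, averaging over the orderings of one set does not increase the covariance. Thus $\mathbb ED=0$ and $\operatorname{Cov}(D)\preceq w^2\,\Gamma\circ S$ for some $S\in\mathcal S$, where
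$$w=12\cdot2^{-q}m^{-1/2}\quad(s=1),\qquad w=3\cdot4^sK^{(s-1)/2}\binom ms^{-1/2}\quad(s\ge2).$$

*Summation.* Number the terms by $\nu$ and put $W=\sum_\nu w_\nu$. The Cauchy–Schwarz inequality gives
$$\operatorname{Cov}(\Delta)\preceq W\sum_\nu w_\nu^{-1}\operatorname{Cov}(D_\nu)\preceq W^2\,\Gamma\circ S,\qquad S=W^{-1}\sum_\nu w_\nu S_\nu\in\mathcal S .$$
Since $4^q\ge m$,
$$W\le\frac{36}m+5\sum_{s=2}^{4q+2}16^sK^{(s-1)/2}\binom ms^{-1/2}.$$
Consecutive summands have ratio $16\{K(s+1)/(m-s)\}^{1/2}$, which is at most $1/2$ for large $c_*$. Hence $W\le c\sqrt K/m$, with $c$ independent of $c_*$. Taking also $c_*\ge c^2$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

Fix $c_0=1/(48c_*)$. For large $n$ we have $m_i\ge n_i/4$ and $q_i\le4\log(adn_i)$, and $x\mapsto\log(adx)/x$ decreases for $x\ge n$. So Theorem 3.1 applies to every group, even if (B1) holds only with $3c_0$.

In A.2 and A.3, the indices $k,k'$ run over the observations of all groups. For $k$ in group $i$ put $Y_k=C_i\psi_{ik}/n_i$, so that $\operatorname{Cov}(Y_k)=\Omega_i/n_i$.

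**Lemma A.1.** *Assume (B2), and (B1) with $3c_0$ in place of $c_0$. Then*
$$T=\|\delta\|^2+2\sum_k\langle\delta,Y_k\rangle+\sum_{k\ne k'}\langle Y_k,Y_{k'}\rangle+o_P(\sigma+\|\delta\|^2).$$
*If $C$ has one row, then also $C(\tilde r-r)=\sum_kY_k+o_P(\sqrt\sigma)$.*

*Proof.* The probability that $\mathcal E$ fails for some group and some split is at most $n\sum_id(adn_i)^{-4}\le n^{-3}$.

Fix one split. Condition on it and on its pilot samples, and suppose that $\mathcal E$ holds in all groups. For $t=1,2$ write
$$C\tilde r^{s,t}-\zeta=\delta+L_t+U_t,$$
where $L_t$ is the linear part and $U_t=C(b+\Delta_t)$. The pairs $(L_1,U_1)$ and $(L_2,U_2)$ are independent, and $\operatorname{Cov}(L_t)\preceq4\Omega$.

The diagonal entries of $\Gamma_i$ are at least $\operatorname{Var}(Z_jZ_l')=1$. In the definition of $\tau$, let $S_i$ have a single nonzero entry, a one on the diagonal, and let the other matrices vanish. This shows that every column of $C_i$ has squared norm at most $n_i\tau$. Therefore
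$$\|Cb\|\le\sum_i3p\,(adn_i)^{-2}\sqrt{n_i\tau}\le\tfrac32n^{-3/2}\sqrt\tau .$$
The groups are independent, so Theorem 3.1 and (B2) give
$$\|\mathbb EU_tU_t^\top\|_F\le3\tau/n^3+16c_*K\tau/n=:\epsilon_n\sigma,\qquad\epsilon_n\to0.\tag{4}$$

For independent random vectors $U,V$,
$$\mathbb E\langle U,V\rangle^2=\operatorname{tr}(\mathbb EUU^\top\,\mathbb EVV^\top)\le\|\mathbb EUU^\top\|_F\,\|\mathbb EVV^\top\|_F .$$
Dropping $U_1$ and $U_2$ from $\langle\delta+L_1+U_1,\delta+L_2+U_2\rangle$ thus causes an error of conditional $L^2$-norm at most
$$2\{\epsilon_n\sigma(\|\delta\|^2+4\sigma)\}^{1/2}+\epsilon_n\sigma=o(\sigma+\|\delta\|^2).$$
This bound is deterministic. Multiply each error by the indicator that the pilots of its own split are good, and average over the splits by Minkowski's inequality. Up to $o_P(\sigma+\|\delta\|^2)$, the statistic $T$ then equals the average of $\langle\delta+L_1,\delta+L_2\rangle$, which is
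$$\|\delta\|^2+2\sum_kw_k\langle\delta,Y_k\rangle+\sum_{k\ne k'}w_{kk'}\langle Y_k,Y_{k'}\rangle .$$

Here, for $k$ in group $i$ and $k'$ in group $i'$, the weights $w_k$ and $w_{kk'}$ are the averages over the $n$ splits of
$$\frac{n_i}{2m_i}\mathbf 1\{k\in I_1\cup I_2\}\qquad\text{and}\qquad\frac{n_in_{i'}}{2m_im_{i'}}\big(\mathbf 1\{k\in I_1,k'\in I_2\}+\mathbf 1\{k\in I_2,k'\in I_1\}\big).$$
These variables are bounded and independent of the data. Their means are one, except that the second has mean $n_i/(n_i-1)$ when $i=i'$. So every weight satisfies $\mathbb E(w-1)^2\le c/n$. By orthogonality, replacing all weights by one causes a mean square error of at most $c(\delta^\top\Omega\delta+\sigma^2)/n$. Since $\delta^\top\Omega\delta\le\sigma\|\delta\|^2$, the first claim follows.

For one row, (4) reads $\mathbb EU_1^2=o(\sigma)$. The average of the $L_1$ is $\sum_kw_k'Y_k$, with data-independent weights satisfying $\mathbb E(w_k'-1)^2\le c/n$. This gives the second claim. ∎

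Let $G_k$ be independent centred Gaussian vectors with $\operatorname{Cov}(G_k)=\operatorname{Cov}(Y_k)$. The next lemma is an invariance principle of the kind proved by Wang and Xu (2022), with (B3) in place of their fourth moment condition on the summands.

**Lemma A.2.** *Assume (B3) and $\sigma=1$. Let*
$$\Phi(Y)=2\sum_k\langle v,Y_k\rangle+\sum_{k\ne k'}w_{kk'}\langle Y_k,Y_{k'}\rangle,$$
*with deterministic $v$ and $w_{kk'}=w_{k'k}$ such that $\|v\|$ and all $|w_{kk'}|$ are bounded by a fixed constant. Then $\mathbb E\mathrm e^{\mathrm i\Phi(Y)}-\mathbb E\mathrm e^{\mathrm i\Phi(G)}\to0$, uniformly in $v$ and $w$.*

*Proof.* By (B3) there is $\epsilon=\epsilon_n\to0$, with $4/n\le\epsilon\le1$, such that $\mathbb E[V^2\mathbf 1\{V^2>\epsilon n_i\}]\le\epsilon$ for all $i$ and $V$. We replace the $Y_k$ by the $G_k$ one at a time.

Consider the step for an index $k$ in group $i$. The form equals $\langle Y_k,H\rangle$ plus a term free of $Y_k$, where
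$$H=2v+2\sum_{k'\ne k}w_{kk'}\tilde Y_{k'}$$
and each $\tilde Y_{k'}$ is $Y_{k'}$ or $G_{k'}$. Put $s^2=H^\top\Omega_iH$. Given the other vectors, $\langle Y_k,H\rangle=sV/\sqrt{n_i}$ with $V$ as in (B3), unless it vanishes. We use $|\mathrm e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min(x^2,|x|^3)$ and split at $V^2=\epsilon n_i$. The first two moments match, so the step changes the expectation by at most
$$2n_i^{-1}\,\mathbb E\big[\epsilon s^2+s^2\min(1,s\sqrt\epsilon)\big].\tag{5}$$

Let $\beta_i=v^\top\Omega_iv+\operatorname{tr}(\Omega_i\Omega)$. Then $\mathbb Es^2\le c\beta_i$ and $\sum_i\beta_i\le c$. Write $\Omega_i=\sum_hu_hu_h^\top$, so that $s^2=\sum_h\langle u_h,H\rangle^2$.

Fix $h$ and put $y=u_h^\top\Omega u_h$. For $k'$ in group $i'$, let $y_{k'}$ be the variance of $\langle u_h,\tilde Y_{k'}\rangle$. Then $n_{i'}y_{k'}\le y$ and $\sum_{k'}y_{k'}\le y$. Split each non-Gaussian $\langle u_h,\tilde Y_{k'}\rangle$ according to whether its square exceeds $\epsilon n_{i'}y_{k'}$, and centre both parts. The large parts have total variance at most $\epsilon y$. Each small part, and each Gaussian variable, has variance at most $y_{k'}$ and fourth moment at most $4y\,y_{k'}$. By independence, $\langle u_h,H\rangle=H_h'+H_h''$ with
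$$\|H_h'\|_{L^4}^2\le c\,(\langle u_h,v\rangle^2+u_h^\top\Omega u_h),\qquad\mathbb E(H_h'')^2\le c\,\epsilon\,u_h^\top\Omega u_h .$$

Put $s_1^2=\sum_h(H_h')^2$ and $s_2^2=\sum_h(H_h'')^2$. Then $s\le s_1+s_2$ and $\mathbb Es_2^2\le c\epsilon\beta_i$. Minkowski's inequality gives $\mathbb Es_1^4\le c\beta_i^2$. Hence
$$\mathbb E[s^2\min(1,s\sqrt\epsilon)]\le8\sqrt\epsilon\,\mathbb Es_1^3+4\,\mathbb Es_2^2\le c\sqrt\epsilon\,\beta_i .$$
Summing (5) over all observations gives at most $c\sqrt\epsilon\sum_i\beta_i\to0$. ∎

**Lemma A.3.** *If $\|\delta\|^2=O(\sigma)$, then $Q_\delta/\sigma$ is tight and all its subsequential limit laws are continuous. The limit laws of $Q_0/\sigma$ have unique quantiles.*

*Proof.* The variable $Q_\delta$ has mean $\|\delta\|^2$ and variance $2\sigma^2+4\delta^\top\Omega\delta$, which gives tightness. By Carbery and Wright (2001, Theorem 8), every nonzero polynomial $f$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|f|\le t\|f\|_{L^2})\le c\sqrt t$, with $c$ absolute. Thus $\sup_x\mathbb P(|Q_\delta-x|\le t\sigma)\le c\sqrt t$, which gives continuity.

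For $\delta=0$, pass to a subsequence on which $\lambda_{\max}(\Omega)/\sigma$ converges. If its limit is zero, the limit law is normal by Lyapunov's theorem. Otherwise the limit law is a convolution with a scaled $\chi_1^2$ law. In both cases the support is an interval, so the quantiles are unique. ∎

*Proof of Theorem 3.2.* Rescale $C$ and $\zeta$ so that $\sigma=1$.

In (a), $Y_k=(\Omega_i/n_i)^{1/2}V$ with $\Omega_i\le1$. So (B3) implies Lindeberg's condition for $\sum_kY_k$, and Lemma A.1 gives the claim.

For (b), note that
$$\|\delta\|^2+2\sum_k\langle\delta,G_k\rangle+\sum_{k\ne k'}\langle G_k,G_{k'}\rangle=\Big\|\delta+\sum_kG_k\Big\|^2-\sum_k\|G_k\|^2 .$$
The last sum has mean $\operatorname{tr}\Omega$ and variance $2\sum_i\|\Omega_i\|_F^2/n_i\le2/n$. By Lemmas A.1 and A.2, the characteristic functions of $T$ and $Q_\delta$ differ by $o(1)$ at each point. By Lemma A.3, every subsequence has a further subsequence on which both variables converge to the same continuous law. Pólya's theorem finishes the proof. ∎

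### A.3 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Again let $\sigma=1$. Given the halving, the design with $2a$ groups satisfies its null hypothesis and has the same $\Omega$ and $\tau$ as the original design. It satisfies (B2), and (B1) with $3c_0$. Lemma A.1 yields
$$T^\dagger=\sum_{k\ne k'}\varepsilon_k\varepsilon_{k'}\langle Y_k,Y_{k'}\rangle+o_P(1).$$
Here $\varepsilon_k=\pm\{n_i/(2n_i')\}^{1/2}$ on the two halves of group $i$, and $\varepsilon_k=0$ for an unused observation. Within group $i$ we have $\sum\varepsilon_k=0$ and $\sum\varepsilon_k^2=n_i$. The law of the remainder does not depend on the halving.

We use the two-copy argument of Hoeffding (1952). Let $T^{\ddagger}$ be a conditionally independent copy of $T^\dagger$, with weights $\varepsilon_k'$. Given $\varepsilon$ and $\varepsilon'$, apply Lemma A.2 to linear combinations of the two quadratic forms, and treat the diagonal terms as in the preceding proof. Up to $o(1)$, the characteristic function of $(T^\dagger,T^\ddagger)$ is then that of
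$$\big(\|U\|^2-\operatorname{tr}\Omega,\ \|U'\|^2-\operatorname{tr}\Omega\big),\qquad U=\sum_k\varepsilon_kG_k,\quad U'=\sum_k\varepsilon_k'G_k .$$

Let $\varrho_i=n_i^{-1}\sum\varepsilon_k\varepsilon_k'$, summed over group $i$. The variance formula for permutation sums gives $\mathbb E\varrho_i^2=1/(n_i-1)$. Given the weights, we can represent
$$U=\sum_iN_i,\qquad U'=\sum_i\Big(\varrho_iN_i+\sqrt{1-\varrho_i^2}\,N_i'\Big)$$
with independent $N_i,N_i'\sim\mathcal N(0,\Omega_i)$. Put $U''=\sum_iN_i'$. Conditionally, $\|U'\|^2-\|U''\|^2$ has mean zero and variance
$$4\|\Omega\|_F^2-4\Big\|\sum_i\sqrt{1-\varrho_i^2}\,\Omega_i\Big\|_F^2\le4\sum_{i,i'}(\varrho_i^2+\varrho_{i'}^2)\operatorname{tr}(\Omega_i\Omega_{i'}).$$
The right side has expectation at most $8/(n-1)$. So $U'$ may be replaced by $U''$, which is independent of $U$.

Take a subsequence on which $Q_0$ converges to a law with distribution function $\Psi$, continuous by Lemma A.3. On it, $(T^\dagger,T^\ddagger)$ converges to two independent copies of this law. Hence $\mathbb P(T^\dagger\le x\mid\text{data})$ has mean tending to $\Psi(x)$ and second moment tending to $\Psi(x)^2$. It therefore converges to $\Psi(x)$ in probability, and monotonicity makes the convergence uniform in $x$. Every subsequence contains such a subsequence. ∎

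*Proof of Corollary 4.2.* We may assume that $\sigma=1$, that $Q_0$ converges in law, and that $\|\delta\|$ is bounded or tends to infinity. By Theorem 4.1 and Lemma A.3, $z$ converges and $c^\dagger-z\to0$ in probability. For bounded $\|\delta\|$, the claim follows from Theorem 3.2(b) and Lemma A.3. If $\|\delta\|\to\infty$, Lemma A.1 and Chebyshev's inequality show that $T/\|\delta\|^2$ and $Q_\delta/\|\delta\|^2$ tend to one in probability. Both rejection probabilities then tend to one. ∎

### A.4 Proof of Proposition 2.1

In case (i), $\tau=O(1/n)$ and $\sigma\ge c'/n$. Each $V^2$ in (B3) is bounded by the integrable variable $\psi_{i1}^\top\Upsilon_i^+\psi_{i1}$, where $\Upsilon_i^+$ is the Moore–Penrose inverse. This proves (i).

Now assume (M) and omit the group index where possible. Constants depend only on $\gamma$ and on the bound for the fourth moments. We have $R=AA^\top$ and $\mathbb EZ_j^4\le\mathbb E\xi^4\max(3,\max_h\mathbb E\eta_h^4)$, so $K$ can be taken constant. For symmetric $B$,
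$$\operatorname{Var}(\eta^\top B\eta)=2\sum_{h\ne h'}B_{hh'}^2+\sum_h(\mathbb E\eta_h^4-1)B_{hh}^2\ \asymp\ \|B\|_F^2.\tag{6}$$

For $u\in\mathbb R^p$ we have $u^\top\psi=Z^\top B_uZ$, where $B_u$ is symmetric with off-diagonal entries $u_{jl}/2$ and diagonal entries $-\frac12\sum_{l\ne j}u_{jl}r_{jl}$. Since $u^\top\psi$ is centred, so is $\eta^\top A^\top B_uA\eta$. By (6),
$$u^\top\Upsilon u\ \asymp\ \|A^\top B_uA\|_F^2\ \ge\ \lambda_{\min}(R)^2\|B_u\|_F^2\ \ge\ \tfrac12\lambda_{\min}(R)^2\|u\|^2.\tag{7}$$

*Assumption (B3).* Each $V$ has the form $\xi^2\eta^\top B\eta$ with $\operatorname{tr}B=0$ and $\|B\|_F\le c$. For martingale differences, the inequalities of Burkholder and Minkowski give $\|\sum_hD_h\|_{L^4}^2\le c\sum_h\|D_h\|_{L^4}^2$. Applying this twice bounds the off-diagonal part of $\eta^\top B\eta$ in $L^4$.

In the diagonal part $\sum_hB_{hh}(\eta_h^2-1)$, split each $\eta_h^2$ at a large fixed level and centre the pieces. One of the resulting sums is bounded in $L^4$, and the other is uniformly small in $L^2$. So the variables $(\eta^\top B\eta)^2$ are uniformly integrable. Multiplication by the independent, uniformly integrable factor $\xi^4$ preserves this property, and (B3) follows.

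*Case (ii).* Let $\lambda=\lambda_{\max}(R)$, and let $U$ be the strictly upper triangular matrix with entries $u_{jl}$. Up to additive constants, the inner products of $u$ with the vectors in (1) are $Z^\top UZ$, $Z^\top UZ'$, $Z^\top\operatorname{diag}(y)Z$ and $Z^\top\operatorname{diag}(y)Z'$. Here $y_j=\sum_lu_{jl}r_{jl}$, summed over $l>j$ or over $l<j$. Since $(R^2)_{jj}\le\lambda$, we have $\|y\|^2\le\lambda\|u\|^2$.

By (6) and direct computation, the first two variances are at most $c\lambda^2\|u\|^2$. The others are at most $c\,y^\top(R\circ R)y\le c\lambda\|y\|^2$. Hence $\Gamma\preceq c\lambda^2I_p$. By Schur's theorem and (7),
$$\Gamma\circ S\preceq c\lambda^2I_p\preceq c\{\lambda/\lambda_{\min}(R)\}^2\,\Upsilon\qquad(S\in\mathcal S).$$
Therefore $\tau=o(n\sigma)$ for every $C$.

*Case (iii).* Put $t=\operatorname{tr}R^2$. We claim that
$$\|\Gamma\|_F\le ct,\qquad\|\Upsilon\|_F\ge c't.\tag{8}$$

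The four vectors in (1) that carry the factor $r_{jl}$ have covariance matrices of trace at most $Kt$. The covariance $\Gamma'$ of $(Z_jZ_l')_{j<l}$ is a principal submatrix of $R\otimes R$, so $\|\Gamma'\|_F\le t$. By (6), the covariance of $(Z_jZ_l)_{j<l}$ is $\preceq c(\Gamma'+rr^\top)$. This proves the first bound.

For the second bound, let $a_j^\top$ be the rows of $A$. For $e=(j,l)$ put
$$M_e=\tfrac12(a_ja_l^\top+a_la_j^\top)-\tfrac12r_{jl}(a_ja_j^\top+a_la_l^\top).$$
Then $A^\top B_uA=\sum_eu_eM_e$, so (7) gives $\Upsilon\succeq c'\Upsilon^0$ with $\Upsilon^0_{ef}=\operatorname{tr}(M_eM_f)$. Let $W=A^\top A$, and put
$$g_{jl}=a_j^\top Wa_l=(R^2)_{jl},\qquad z_{jl}=g_{jl}-\tfrac12r_{jl}(g_{jj}+g_{ll}).$$
The identity $\operatorname{tr}N^2=(\operatorname{tr}N)^2-2\det N$ for $2\times2$ matrices gives $\operatorname{tr}M_e^2=\frac12(1-r_{jl}^2)^2$ and
$$\operatorname{tr}(M_eWM_eW)=z_{jl}^2+\tfrac12(1-r_{jl}^2)(g_{jj}g_{ll}-g_{jl}^2).$$
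The matrices $\sum_e\operatorname{vec}M_e(\operatorname{vec}M_e)^\top$ and $W\otimes W$ have Frobenius norms $\|\Upsilon^0\|_F$ and $t$. By the Cauchy–Schwarz inequality,
$$t\,\|\Upsilon^0\|_F\ge\sum_e\operatorname{tr}(M_eWM_eW)\ge\tfrac12\sum_{j,l}z_{jl}^2+\tfrac\gamma4(t^2-\operatorname{tr}R^4).\tag{9}$$

Let $\epsilon=(\gamma/16)^2$ and $\lambda=\lambda_{\max}(R)$. If $\lambda^2\le(1-\epsilon)t$, then $\operatorname{tr}R^4\le(1-\epsilon)t^2$ and (9) suffices. If $t\le1/\epsilon$, then $\|\Upsilon^0\|_F\ge\Upsilon^0_{ee}\ge\gamma^2\epsilon t/2$.

It remains to treat $\lambda^2>(1-\epsilon)t$ with $t>1/\epsilon$. Let $v$ be a leading unit eigenvector of $W$ and put $y_j=a_j^\top v$. For $j\ne l$,
$$1-\gamma\ge|r_{jl}|\ge|y_jy_l|-\{(1-y_j^2)(1-y_l^2)\}^{1/2}.$$
So at most one index has $y_j^2>1-\gamma/2$. For that index, $g_{jj}^2\le t\le\sqrt\epsilon\,t^{3/2}$. The second eigenvalue of $W$ is at most $\sqrt{\epsilon t}$, so all other indices satisfy $g_{jj}\le(1-\gamma/2+\sqrt\epsilon)\sqrt t$. Using $\sum_jg_{jj}=t$, we obtain
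$$\sum_{j,l}r_{jl}z_{jl}=\operatorname{tr}R^3-\sum_jg_{jj}^2\ge\big\{(1-\epsilon)^{3/2}-1+\tfrac\gamma2-2\sqrt\epsilon\big\}t^{3/2}\ge\tfrac\gamma4t^{3/2}.$$
Hence $\sum_{j,l}z_{jl}^2\ge\gamma^2t^2/16$, and (9) completes the proof of (8).

By (8), $\|\Gamma_i\circ S\|_F\le\|\Gamma_i\|_F\le c\|\Upsilon_i\|_F$ for $S\in\mathcal S$. Put $x_i=\|h_i\|^2\|\Upsilon_i\|_F/n_i=\|\Omega_i\|_F$. Then $\sigma^2\ge\sum_ix_i^2$, and
$$\tau^2\le c\sum_{i,i'}\frac{(h_i^\top h_{i'})^2}{\|h_i\|^2\|h_{i'}\|^2}\,x_ix_{i'}\le c\varkappa\sum_ix_i^2 .$$
This gives (B2).

*Case (iv).* By (8), $n\tau\le c(d+\rho^2d^2)$. Since $\lambda_{\min}(R)\ge\gamma$, (7) gives $n\sigma\ge c'd$. The vectors $u_{jl}=y_j+y_l$ with $\sum_jy_j=0$ form a space of dimension $d-1$ orthogonal to $\mathbf 1$. They satisfy $\|u\|^2=(d-2)\|y\|^2$, and $B_u$ has diagonal $-\frac12\rho(d-2)y$. By (7), $u^\top\Upsilon u\ge c'\rho^2d\|u\|^2$ on this space, so $n\sigma\ge c'\rho^2d^{3/2}$. Altogether $\tau\le c\sqrt d\,\sigma=o(n\sigma)$. ∎

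### A.5 Proof of Theorem 5.1

For $t\in[0,2]$, let $\mathsf B_t$ be the joint law of $n$ independent Bernoulli$(3t/K)$ variables. Put $\rho(t)=(2+t)^{-1/2}$.

**Lemma A.4.** *For every integer $L\ge1$ there are finitely supported probability measures $\pi_0$ on $[1,2]$ and $\pi_1$ on $\{0\}\cup[1,2]$ with*
$$\pi_1(\{0\})\ge\mathrm e^{-4L},\qquad\Big|\int\rho\,d(\pi_1-\pi_0)\Big|\ge\mathrm e^{-4L},\qquad\Big\|\int\mathsf B_t\,d(\pi_1-\pi_0)\Big\|_1\le\Big(\frac{12\mathrm en}{KL}\Big)^L .$$

*Proof.* Take $t_0=0$ and $t_s=1+s/L$ for $1\le s\le L$. Let $\omega_s=\prod_{s'\ne s}(t_s-t_{s'})^{-1}$. By the Hermite–Genocchi formula for divided differences, there is a probability measure $\nu$ on $[0,2]$ such that, for all smooth $f$,
$$\sum_s\omega_sf(t_s)=\frac1{L!}\int f^{(L)}d\nu .\tag{10}$$
In particular, the positive and the negative weights have the same total mass $\Lambda$. Moreover,
$$|\omega_0|\ge2^{-L},\qquad\sum_{s\ge1}|\omega_s|\le\sum_{s=1}^L\frac{L^{L-1}}{(s-1)!\,(L-s)!}\le\tfrac12(2\mathrm e)^L .$$
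So $2^{-L}\le\Lambda\le\frac12(2\mathrm e)^L$. Let $\pi_1$ put mass $|\omega_s|/\Lambda$ on the nodes whose weight has the sign of $\omega_0$. Let $\pi_0$ do the same on the other nodes.

The first claim follows at once. The function $\rho^{(L)}/L!$ has constant sign and modulus $\binom{2L}L4^{-L}(2+t)^{-L-1/2}\ge\frac128^{-L}$. So (10) gives a gap of at least $(16\mathrm e)^{-L}\ge\mathrm e^{-4L}$. Finally, the product rule gives $\|\partial_t^L\mathsf B_t\|_1\le(6n/K)^L$. Together with (10), $\Lambda\ge2^{-L}$ and $L!\ge(L/\mathrm e)^L$, this proves the third claim. ∎

*Proof of Theorem 5.1.* Put $D=a\lfloor d/2\rfloor\ge ad/3$ and $L=\lfloor(\log D)/32\rfloor$. The number $D$ grows at least exponentially in $n$. Choose $c_1$ so that $12\mathrm en/(KL)\le\mathrm e^{-64}$ for large $n$. Then $\mathrm e^{-4L}\ge D^{-1/8}$, and the distance in Lemma A.4 is $O(D^{-2})$.

We construct finitely supported priors on null distributions and on alternatives whose mixtures have total variation distance $o(1)$. This suffices: take for $\mathbb P_n$ the null distribution with the largest rejection probability, and for $\mathbb P_n'$ the alternative with the smallest.

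Let $W_t$ be $\sqrt{K/3}$ times the product of a Bernoulli$(3t/K)$ variable and an independent standard normal variable. Then $W_0=0$. For $t\in[1,2]$, the variable $W_t/\sqrt t$ is standardized, has fourth moment $K/t\in[6,K]$, and has bounded eighth moment. Below, all variables $N_j$ are standard normal, and all ingredients are independent. The distributions therefore satisfy (M) with $\xi_i=1$, and their marginal kurtosis is at most $K$.

*(a)* The hypothesis involves $D$ disjoint pairs of coordinates. Let them be independent, each distributed as $(N_1,\,N_1+N_2+W_t)$ with its own parameter $t$. A leftover coordinate is standard normal. A pair has correlation $\rho(t)\le2^{-1/2}$, so Proposition 2.1(ii) applies, and $\sigma\le cD/n$. Put
$$J=\lfloor D^{3/4}\rfloor,\qquad\zeta=J\int\rho\,d\pi_0+(D-J)\rho(3/2).$$

For $\iota=0,1$, draw the first $J$ parameters independently from $\pi_\iota$ and set the others to $3/2$. The data arise from the Bernoulli variables by a randomization that does not depend on the parameters. The two mixtures are thus within $O(JD^{-2})$ in total variation. By Chebyshev's inequality,
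$$\Big|\sum_{j\le J}\rho(t_j)-J\int\rho\,d\pi_\iota\Big|\le D^{2/5}$$
with probability tending to one. We condition each prior on this event, which changes its mixture by $o(1)$.

For $\iota=1$ we now have $|\delta|\ge JD^{-1/8}-D^{2/5}\ge\frac12D^{5/8}$. Hence $\delta^2/\sigma\to\infty$.

For $\iota=0$, change the common parameter of the last $D-J$ pairs so that $\mathcal H_0$ holds exactly. Since $\rho'(3/2)\ne0$, a change of order $D^{-3/5}$ is enough. Its Kullback–Leibler cost is $O(nD\cdot D^{-6/5})=o(1)$, uniformly in the first $J$ parameters. By Pinsker's inequality, the mixture again changes by $o(1)$. This proves (a).

*(b)* Let the first group have coordinates
$$X_j=\epsilon(N_0+N_j)+W_{t_j},\qquad j=1,\dots,d .$$
Its correlations are $\epsilon^2\{(2\epsilon^2+t_j)(2\epsilon^2+t_l)\}^{-1/2}\le\frac12$. For the null prior, draw the $t_j$ independently from $\pi_0$ and let the second group be $\mathcal N(0,R_1)$. For the alternative, draw them from $\pi_1$ and let the second group be $\mathcal N(0,I_d)$. Proposition 2.1(iii) applies in both cases.

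Under the null prior, all correlations are at most $\epsilon^2$. Choose $\epsilon=\epsilon_n>0$ so small that replacing the second sample by a sample from $\mathcal N(0,I_d)$ costs at most $1/n$ in total variation. The two mixtures are then within $1/n+O(dD^{-2})=o(1)$.

Under the alternative prior, at least $\frac12d^{7/8}$ of the $t_j$ vanish with probability tending to one. We condition on this event. Any two such coordinates have correlation $\frac12$, so $\|\delta\|^2=\|r_1\|^2\ge d$ for large $n$. Since $\psi$ is a fixed linear combination of the first three vectors in (1), we have $\Upsilon_i\preceq c\,\Gamma_i$. By (8),
$$\sigma\le c(\operatorname{tr}R_1^2+d)/n\le c\|\delta\|^2/n .$$
Hence $\|\delta\|^2/\sigma\to\infty$, which proves (b). ∎
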